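# TRAINING A 3-NODE NEURAL NETWORK ON RANDOM INPUTS TAKES QUASI-POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract:** Blum and Rivest proved, using specially built training sets, that training a threshold network with two hidden nodes is NP-complete. We determine the cost of training this network when the inputs are uniformly random $n$-bit strings and the labels come, without noise, from a network of the same shape. Weights with error $\epsilon$ can be found in time $(n/\epsilon)^{O(\log(1/\epsilon)\log\log(1/\epsilon))}$. Under the Exponential Time Hypothesis they cannot be found in time $(n/\epsilon)^{o(\log(1/\epsilon)/\log\log(1/\epsilon))}$. Both bounds extend to any fixed number $k\ge2$ of hidden nodes under an AND output. The algorithm rests on a new structure theorem: every threshold function is $\epsilon$-close to one with integer weights of norm $\sqrt n\,(1/\epsilon)^{O(\log\log(1/\epsilon))}$. This dependence on $\epsilon$ is optimal. We leave open whether a few extra hidden nodes make training polynomial.

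**Keywords:** Neural networks, proper learning, uniform distribution, intersections of halfspaces, Exponential Time Hypothesis, low-weight approximation.

## 1 INTRODUCTION

A single threshold node can be trained by linear programming. Blum and Rivest (1992) showed that with three nodes, training is already NP-complete. Their theorem is often taken to show that the difficulty of training belongs to the network itself.

There is a natural objection. The hard training sets are chosen by an adversary, and they occupy a vanishing fraction of the input space. Perhaps the difficulty belongs to those inputs, and disappears when examples are plentiful and evenly spread.

This paper tests the objection in the most favorable Boolean setting. The inputs are independent fair bits, the labels are noiseless, and the algorithm may draw as many examples as it likes. We show that randomness helps greatly, but does not make training polynomial. For error $1/n$ the time needed is $n^{\log n}$, up to factors of $\log\log n$ in the exponent.

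### 1.1 Previous work

Alekhnovich et al. (2008) and Khot and Saket (2011) extended the theorem of Blum and Rivest to hypotheses with any constant number of hidden nodes. Their inputs are also adversarial. The cryptographic lower bounds of Daniely and Vardi (2021) cover certain product distributions, but they are superpolynomial only when the number of nodes grows. We know of no earlier superpolynomial lower bound for a fixed threshold network on uniform, noiseless examples.

On the positive side, Baum (1990) learned an intersection of two halfspaces in polynomial time when both thresholds are zero and the distribution is symmetric. Blum and Kannan (1997) and Vempala (2010) treated inputs from a ball or a Gaussian.

For uniform Boolean inputs and arbitrary weights, Klivans, O'Donnell and Servedio (2004) obtained time $n^{O(1/\epsilon^2)}$. For $\epsilon=1/n$, the best published bound we know is $2^{O(\sqrt n)}$. It comes from the distribution-free algorithm of Alman, Patel and Servedio (2026), as sharpened by Lu (2026). Gopalan, Klivans and Meka (2012) obtained polynomial time using membership queries. None of the algorithms in this paragraph returns a 3-node network.

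Servedio (2007) asked how large integer weights must be to approximate a threshold function within $\epsilon$. De, Diakonikolas, Feldman and Servedio (2014) proved the upper bound $\sqrt n\,(1/\epsilon)^{O(\log^2(1/\epsilon))}$. A function of Håstad (1994) gives the lower bound $(1/\epsilon)^{\Omega(\log\log(1/\epsilon))}$.

### 1.2 Our results

We first show that training on random inputs takes superpolynomial time, even if the algorithm is given the whole truth table on the relevant inputs. We then give an algorithm that returns weights for the original network. Its exponent is within a factor $O((\log\log(1/\epsilon))^2)$ of the lower bound. To analyze it, we close the gap in $\epsilon$ between the two bounds on integer weights.

The lower bound is conditional, and it concerns small $\epsilon$. Like the theorem of Blum and Rivest, it applies to algorithms that must return the given architecture.

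## 2 THE TRAINING PROBLEM ON RANDOM INPUTS

Inputs are points of $\{-1,+1\}^n$. A *threshold node* outputs $+1$ if $w\cdot x>\theta$ and $-1$ otherwise. The *3-Node Network* has two hidden threshold nodes, each reading all the inputs, and an output threshold node reading the two hidden nodes. The network $\Lambda_k$ has $k$ hidden threshold nodes and outputs their AND.

**Definition 1** *An algorithm* trains a network $\mathcal N$ on random inputs *if the following holds for every function $f$ that $\mathcal N$ can compute. Given $\epsilon$ and independent examples $(x,f(x))$ with $x$ uniform, it outputs, with probability at least $2/3$, weights with which $\mathcal N$ disagrees with $f$ on at most an $\epsilon$ fraction of the inputs.*

Throughout, $n\ge2$, $\epsilon\le1/20$, and $k\ge2$ is fixed. Norms are Euclidean unless marked otherwise.

We use the Exponential Time Hypothesis (ETH) for randomized algorithms. By the sparsification lemma (Impagliazzo, Paturi and Zane, 2001), it implies that 3-SAT with at most $N$ variables and at most $N$ clauses has no randomized algorithm running in time $2^{o(N)}$.

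## 3 TRAINING ON RANDOM INPUTS IS HARD

**Theorem 1** *Under ETH, no algorithm trains the 3-Node Network on random inputs in time $(n/\epsilon)^{o(\log(1/\epsilon)/\log\log(1/\epsilon))}$. This holds even for $\epsilon=1/n$.*

The idea is as follows. A function of $m$ inputs has a truth table of size $2^m$, which random examples soon reveal. But each weight can carry about $m$ significant bits, so the weights together can hold a satisfying assignment of nearly $m^2$ bits.

The obstacle is that a truth table has no blank entries. We must label every point of the cube without knowing the assignment.

The passage from truth tables to uniform examples was used for DNF by Feldman (2009). Packing many Boolean variables into one number is standard in lower bounds based on ETH.

### 3.1 Two geometric observations

The output node cannot compute XOR or its negation. So the positive points of a 3-Node Network form an intersection or a union of two halfspaces. We write an intersection as $\{P>0,\ Q>0\}$ with $P,Q$ affine.

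*Equations can be imposed for free.* Let $X$ be the set of points of a cube that satisfy some integer linear equations. Adding the equations with rapidly growing multipliers gives one integer-valued affine function $E$ whose zeros on the cube are exactly $X$. Add a huge multiple of $E$ to $P$ and subtract it from $Q$. Nothing changes on $X$, and every other point becomes negative.

*Mirror pairs constrain both planes.* Suppose that $P$ and $Q$ have constant term 1. If $x$ and $-x$ are both positive, then $|P(x)-1|<1$. If both are negative, they are rejected by different planes, because $P(x)+P(-x)=Q(x)+Q(-x)=2$. Hence $|P(x)-1|\ge1$. The same statements hold for $Q$.

### 3.2 Satisfiability as a problem about numbers

Take a formula with at most $N$ variables and at most $N$ clauses of three literals each. Let $g=\lceil\sqrt N\rceil$. Divide the clauses into $g$ groups and the variables into $g$ groups, each of size at most $g$. Number all the groups $1,\dots,2g$.

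A *word* is a $2g$-bit integer $\omega$. For a variable group, its first bits give truth values. For a clause group, each pair of bits selects one literal of the corresponding clause, with two patterns selecting the same literal. A clause word and a variable word *clash* if the second falsifies a literal selected by the first. The formula is satisfiable exactly when all groups can be given words with no clash.

The *code* of $\omega$ is $2\omega$ for a clause group and $4^{g+1}\omega$ for a variable group. The *cell* of an integer $a$ is $\lfloor a/256\rfloor$. Put $Z=256\cdot4^{2g+1}$.

A *probe* is a tuple of integers $(i,a,j,a')$ with $0\le i,j\le2g$ and $0\le a,a'\le Z$. We use three types.

- *Small:* $(i,a,i,a')$ with $|a-a'|\le1$.
- *Plus:* $(i,0,0,0)$ and $(0,0,i,Z)$ for $i\ge1$.
- *Large:* $(i,a,0,0)$, where $i\ge1$ and the cell of $a$ is not a code for group $i$. Also $(i,a,j,a')$, where $i$ is a clause group, $j$ is a variable group, and the cells of $a,a'$ are the codes of clashing words.

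**Lemma 1**

*(a) If the formula is satisfiable, there are numbers $u_0=0,u_1,\dots,u_{2g}$ for which*
$$\mathrm{val}(i,a,j,a')=\frac{(u_i-a)-(u_j-a')}{32}$$
*satisfies $|\mathrm{val}|\le1/32$ on small probes, $\mathrm{val}\ge4$ on plus probes, and $|\mathrm{val}|\ge4$ on large probes.*

*(b) Suppose that a function $A=F(i,a)+G(j,a')$ satisfies $|A|<2/9$ on small probes, $A>8/9$ on plus probes, and $|A|>8/9$ on large probes. Then the formula is satisfiable.*

**Proof:** (a) Take words with no clash, with codes $c_i$, and let $u_i=256c_i+128$. Only the clash probes need comment. Their cells $(c,c')$ differ from $(c_i,c_j)$. By the spacing of the codes, $(c_i-c)-(c_j-c')$ is a nonzero even integer. So the numerator has absolute value at least $512-255$.

(b) Move a constant from $G$ to $F$ so that $G(0,0)=0$. The small probes give
$$|F(0,0)|<\tfrac29,\qquad|F(i,a)+G(i,a)|<\tfrac29,\qquad|F(i,a+1)-F(i,a)|<\tfrac49 .$$
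For $i\ge1$ the plus probes give $F(i,0)>0$ and $G(i,Z)>6/9$, so $F(i,Z)<0$. Hence some $a_i$ has $|F(i,a_i)|<2/9$.

The probe $(i,a_i,0,0)$ cannot be large, so the cell of $a_i$ is the code of a word. Also $|A(i,a_i,j,a_j)|<6/9$, so no two of these words clash. ■

**Lemma 2** *In polynomial time one can write down integer linear equations in a $0/1$ vector $y$ of length $\Theta(\sqrt{N\log N})$, with the following properties. The vector $y$ contains three type flags and a string $o$ describing a probe, with $i,j$ as indicator vectors and $a,a'$ in binary. In each solution exactly one flag is set, and the probe has that type. Every probe of every type occurs in a solution with that type's flag set.*

**Proof:** A NOT gate is the equation $\alpha+\gamma=1$. An AND gate with output $\gamma$ is the equation $\alpha+\beta=2\gamma+\gamma'$. So a circuit can be simulated with two variables per gate.

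Make a table of the at most $3N$ occurrences of literals. An entry records the group and position of the clause, the place of the literal in it, the group and position of the variable, and the sign. This takes $O(\log N)$ bits. Arrange the table in $\rho=\lceil\sqrt{N\log N}\rceil$ rows of $O(\rho)$ bits, repeating entries if necessary.

Select a row by $\rho$ variables that sum to 1. Each bit of the selected row is a linear function of these variables, so it costs one variable and one equation. Further free variables select an entry in the row.

A circuit with $O(\rho)$ gates extracts the entry and checks the probe against its flag. For a clash probe, it checks that the entry witnesses the clash. This needs only a constant number of comparisons, increments and bit selections on $O(g)$-bit strings. We require the circuit to accept. ■

### 3.3 The proof

**Theorem 2** *From the formula one can compute, in time $2^{O(m)}$, the truth table of a function $f$ of $m=\Theta(\sqrt{N\log N})$ inputs with the following properties. If the formula is satisfiable, then $f$ is an intersection of two halfspaces. Otherwise the 3-Node Network cannot compute $f$.*

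**Proof:** A network might cheat by placing weight on the flags or gates of Lemma 2. To prevent this, we extend $y$ by four sets of $0/1$ variables.

- A *switch* $\mu$, and strings $o',o''$ with equations $o_l+\mu=2o'_l+o''_l$. Thus $o'=\mu o$.
- Ten free bits, which we read as a vector $z\in\{-1,+1\}^{10}$.
- Bits $s,s'$ with $s+s'+(\text{large flag})=1$.
- Bits $d_1,d_1',d_2,d_2'$ with $d_1=d_1'$ and $d_2=d_2'$.

Let $\xi$ be the vector of all the variables, and let $X$ be the set of solutions of all the equations. Call $(y,\mu)$ *quiet* if $\mu=1$ or the small flag is set. Call $z$ *mixed* if its entries are not all equal.

The inputs of $f$ are a sign $x_0$ and one sign $x_l$ for each variable. They determine $\xi$ by $\xi_l=(1+x_0x_l)/2$. Thus $x$ and $-x$ give the same $\xi$. The homogeneous linear functions of $x$ are exactly the functions $x_0p(\xi)$ with $p$ affine.

We set $f(x)=+1$ exactly when $\xi\in X$ and one of the following holds:

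1. $s=0$, the pair $(y,\mu)$ is quiet, and $z$ is mixed.
2. $s=1$, $x_0=+1$, $\mu=0$, and the plus flag is set.

($\Rightarrow$) Suppose the formula is satisfiable. The function val of Lemma 1(a) is linear in $o$. Put
$$\ell(\xi)=\mathrm{val}(o)-\mathrm{val}(o')+\tfrac19(z_1+\dots+z_{10}).$$
On $X$ the first two terms equal $(1-\mu)\mathrm{val}(o)$. For quiet pairs, $|\ell|<1$ if $z$ is mixed, and $1<|\ell|<2$ otherwise. For all other pairs $|\ell|>2$, with $\ell>2$ if the plus flag is set.

Let $E$ describe $X$ as in Section 3.1. Choose $M$ large and $M'$ much larger, and set
$$P=1+x_0(\ell-3s+M'E),\qquad Q=1-x_0(\ell-Ms+M'E).$$
Off $X$, one of these is negative. On $X$ with $s=0$, both are positive exactly when $|\ell|<1$. On $X$ with $s=1$, both are positive exactly when $x_0=+1$ and $\ell>2$. Since $s=1$ excludes the large flag, this is case 2. So $P$ and $Q$ compute $f$.

($\Leftarrow$) Suppose the 3-Node Network computes $f$.

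We first rule out a union. Take a positive point and vary the pairs $(d_1,d_1')$ and $(d_2,d_2')$ to obtain four positive points. Any two of them differ in some pair. Exchanging one bit of that pair between them gives two points off $X$ with the same midpoint. So a halfspace with no negative points contains at most one of the four, and two such halfspaces cannot cover them.

Thus $f$ is an intersection $\{P>0,\ Q>0\}$. There is a positive mirror pair, so both constant terms are positive, and we scale them to 1.

Fix $\xi^*\in X$ with $s=1$, the small flag set, $z$ mixed, and all $d$-bits zero. With $x_0=+1$ this is a negative point. Name the planes so that $P=1+x_0p(\xi)$ rejects it. Keep the $d$-bits at zero and eliminate $s'$ and $o''$ by their equations. On $X$ we then have
$$p=b(y,\mu)+\omega\cdot z+\kappa s,\qquad b(y,\mu)=b(y,0)-\mu A(o),$$
for some vector $\omega$, some number $\kappa$, and some *affine* function $A$.

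By the mirror observation, when $s=0$ we have $|p|<1$ at positive points and $|p|\ge1$ at negative points. We draw three conclusions.

*If $(y,\mu)$ is quiet, then $|b|<1/9$.* For mixed $z$, using both $z$ and $-z$ gives $|b|+|\omega\cdot z|<1$. Let $W=\sum_l\omega_l$. The two unmixed vectors give $|b\pm W|\ge1$, and since $|b|<1$ this forces $|W|\ge1+|b|$. The average of $\omega\cdot z$ over the ten vectors with a single $-1$ is $0.8W$. Hence $|b|+0.8(1+|b|)<1$.

*If $(y,\mu)$ is not quiet, then $|b|\ge1$.* We have just seen that $|\omega\cdot z|<1$ for mixed $z$. If $|b|<1$, one of the points with $z$ and $-z$ would have $|p|<1$. But both are negative.

*If $\mu=0$ and the plus flag is set, then $b\ge1$.* We have $p(\xi^*)\le-1$, while the corresponding point with $s=0$ is positive. So $\kappa<0$. Case 2 gives $b\pm\omega\cdot z+\kappa>-1$. Hence $b>-1$, and the previous conclusion gives $b\ge1$.

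Every pair $(y,1)$ is quiet, so $|A(o)-b(y,0)|<1/9$ for every solution $y$. Therefore $A$ meets the three bounds of Lemma 1(b). Being affine in $o$, it has the form $F(i,a)+G(j,a')$. The formula is satisfiable. ■

**Proof of Theorem 1:** Add irrelevant inputs to $f$ until it has $n=2^{m+2}$ inputs. Run the training algorithm with $\epsilon=1/n$, drawing examples from the truth table and stopping at the time bound. Fix the irrelevant inputs of the resulting network at random. Accept if it now computes $f$ exactly.

An unsatisfiable formula is never accepted. For a satisfiable formula, a successful run leaves an expected number of wrong entries of at most $2^m/n=1/4$. So we accept with probability at least $1/2$. The total time is $2^{o(m^2/\log m)}=2^{o(N)}$, contrary to ETH. ■

The proof allows membership queries, since we hold the truth table. It also covers the original problem of fitting a training set exactly, because $O(m2^m)$ random examples contain the whole table with high probability. Under ETH, $M$ uniformly random examples labeled by a 3-Node Network cannot be fitted by one in time $M^{o(\log M/\log\log M)}$.

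## 4 NETWORKS WITH MORE HIDDEN NODES

**Theorem 3** *Theorems 1 and 2 hold for $\Lambda_k$, for every fixed $k\ge2$, with $k$ halfspaces in place of two.*

**Proof:** We use the isolated-corner gadget of Blum and Rivest. Add inputs $t_1,t_2$. Let the new function equal $f$ when $t_1=t_2=-1$. Elsewhere let it be $+1$, except at $k-2$ pairwise nonadjacent points with $t_1=t_2=+1$.

If the formula is satisfiable, add a large multiple of $t_1+t_2+2$ to $P$ and $Q$. Cut off each exceptional point with its own plane.

Conversely, suppose $\Lambda_k$ computes the new function. The points rejected by a hidden node form a connected subset of the cube, and all neighbors of an exceptional point are positive. So a node that rejects such a point rejects nothing else. At most two nodes remain, and they compute $f$. The proof of Theorem 1 now applies unchanged. ■

## 5 A NEARLY OPTIMAL TRAINING ALGORITHM

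**Theorem 4** *The 3-Node Network, and $\Lambda_k$ for every fixed $k$, can be trained on random inputs in time $(n/\epsilon)^{O(\log(1/\epsilon)\log\log(1/\epsilon))}$.*

The algorithm keeps an estimate of each hidden weight vector. If the current network makes many mistakes, then on some class of mistakes the inputs look non-Gaussian in the direction of an estimation error. This lets us guess a correction. A margin theorem limits the number of corrections needed.

Guessing vectors correlated with the weights is also central to Alman, Patel and Servedio (2026). Finding weights through departures from Gaussian behavior follows Vempala (2010), among others.

### 5.1 Two tools

**Theorem 5** *For every threshold function $h$ and every $\epsilon$, there are $w,\theta$ with $\|w\|\le1$ and $|\theta|\le1$ such that*
$$\Pr_x[h(x)(w\cdot x-\theta)\ge\gamma]\ge1-\epsilon,\qquad\text{where }\gamma=\epsilon^{O(\log\log(1/\epsilon))}.$$

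The proof is in Appendix A.

**Corollary 1** *Every threshold function agrees, on all but an $\epsilon$ fraction of the inputs, with one whose weights are integers of norm at most $\sqrt n\,(1/\epsilon)^{O(\log\log(1/\epsilon))}$.*

**Proof:** Apply Theorem 5 with error $\epsilon/2$, and multiply $w,\theta$ by $\sqrt{n/\epsilon}/\gamma$. Round the weights independently and without bias to adjacent integers. For each $x$ the rounding error has variance at most $n/4$. It therefore reaches the new margin $\sqrt{n/\epsilon}$ with probability at most $\epsilon/4$. Some rounding has total error at most $\epsilon$. ■

Let $\Phi$ be the standard Gaussian distribution function. Call a distribution $\nu$ on the cube *$\Delta$-dense* if $\nu(x)\le e^\Delta2^{-n}$ for all $x$. Call a unit vector $d$ *$\eta$-skewed* for $\nu$ if $|\nu[d\cdot x\le t]-\Phi(t)|\ge\eta$ for some $t$.

**Lemma 3** *For every $\eta>0$ there are $\delta\in(0,1)$ and a randomized procedure with the following property. Given $\Delta\ge1$ and samples from a $\Delta$-dense $\nu$, it runs in time $n^{O(\Delta)}$ and outputs a vector $u$. For every $\eta$-skewed unit vector $d$ with $\|d\|_\infty\le\delta$,*
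$$\Pr\left[u\cdot d\ge\delta\ \text{ and }\ \|u\|^2\le\Delta/\delta\right]\ge\delta .$$

The proof is in Appendix B.

### 5.2 The algorithm

A 3-Node Network computes a $\Lambda_2$ function or its negation, and we can try both. So let $f$ be the AND of threshold functions $h_1,\dots,h_k$.

Fix $\beta\ge1$ with $\Phi(-\beta)\le1/(4k)$. Let $\eta=\Phi(-2\beta)/2$, take $\delta$ from Lemma 3, and let $\Delta=\ln((k+1)/\epsilon)$.

Apply Theorem 5 to each $h_i$ and round the thresholds. We obtain a known $\gamma$ with $\ln(1/\gamma)=O(\Delta\log\Delta)$, vectors $w_i$ with $\|w_i\|\le1$, and multiples $\theta_i\in[-2,2]$ of $\gamma$. Outside a *bad set* of measure at most $\eta e^{-\Delta}$,
$$h_i(x)(w_i\cdot x-\theta_i)\ge\gamma\quad\text{for all } i.$$
Put $r_{\min}=\gamma e^{-\Delta}/(4k\beta)$.

A *trial* first guesses the $\theta_i$. It keeps estimates $v_i$ and radii $r_i$, initially $0$ and $1$. Its current network $H$ is the AND of the tests $v_i\cdot x-\theta_i>\beta r_i$. The mistakes of $H$ are covered by the sets
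$$E_0=\{f=-1,\ H=+1\},\qquad E_l=\{f=+1,\ v_l\cdot x-\theta_l\le\beta r_l\}\quad(1\le l\le k).$$

In each round the trial records $H$. It then chooses an index $i$ and one of three moves uniformly at random.

- **Shrink.** Halve $r_i$.
- **Coordinate step.** Add $\pm\delta r_i/2$, with a random sign, to a random coordinate of $v_i$. Multiply $r_i$ by $1-\delta^2/8$.
- **Direction step.** Choose $l\in\{0,\dots,k\}$ at random. Run Lemma 3 on the uniform distribution over $E_l$, and add $\delta^2r_iu/(2\Delta)$ to $v_i$. Multiply $r_i$ by $1-\delta^3/(8\Delta)$.

Samples from $E_l$ are obtained by rejection. We abandon the trial if this takes much longer than it would for a set of measure $e^{-\Delta}$. A trial has $O(\Delta\log(1/r_{\min}))$ rounds.

### 5.3 The analysis

Call the state of a trial *sound* if the thresholds were guessed correctly and $\|w_i-v_i\|\le r_i$ for all $i$.

**Lemma 4** *Suppose the state is sound and $H$ has error above $\epsilon$. Then some $i$ with $r_i>r_{\min}$ satisfies one of the following:*

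1. *$\|w_i-v_i\|\le r_i/2$.*
2. *The direction of $w_i-v_i$ is $\eta$-skewed for the uniform distribution on some $E_l$ of measure at least $e^{-\Delta}$.*

**Proof:** Some $E_l$ has measure at least $\epsilon/(k+1)=e^{-\Delta}$. Let $\nu$ be uniform on it. The bad set has $\nu$-probability at most $\eta$.

If $l\ge1$, take $i=l$. Then
$$\nu[(w_i-v_i)\cdot x\ge\gamma-\beta r_i]\ge1-\eta.\tag{1}$$
If $l=0$, every point of $E_0$ is rejected by some $h_i$. So for some $i$,
$$\nu[(w_i-v_i)\cdot x\le-\gamma-\beta r_i]\ge1/(2k).\tag{2}$$

Suppose $r_i\le r_{\min}$. In either case $|(w_i-v_i)\cdot x|\ge\gamma/2$ on a set of uniform measure at least $e^{-\Delta}/(2k)$. Chebyshev's inequality bounds this measure by $4r_i^2/\gamma^2$, which is smaller. So $r_i>r_{\min}$.

Now suppose $\|w_i-v_i\|>r_i/2$, and let $d$ be the direction of $w_i-v_i$. In case (1), $\nu[d\cdot x\le-2\beta]\le\eta$, whereas $\Phi(-2\beta)=2\eta$. In case (2), $\nu[d\cdot x\le-\beta]\ge1/(2k)$, whereas $\Phi(-\beta)\le1/(4k)$. Either way $d$ is $\eta$-skewed. ■

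**Proof of Theorem 4:** Consider a sound state with error above $\epsilon$, and take $i$ from Lemma 4. If $\|w_i-v_i\|\le r_i/2$, shrinking preserves soundness. Otherwise let $d$ be the skewed direction.

If $\|d\|_\infty>\delta$, the right coordinate step leaves a squared distance of at most
$$r_i^2\left(1-\frac{\delta^2}2+\frac{\delta^2}4\right).$$
If $\|d\|_\infty\le\delta$, a direction step in which Lemma 3 succeeds leaves a squared distance of at most
$$r_i^2\left(1-\frac{\delta^3}{2\Delta}+\frac{\delta^3}{4\Delta}\right).$$
Each bound is at most the square of the new radius.

The required move is made successfully with probability $\Omega(1/n)$ for a coordinate step, and $\Omega(1)$ otherwise. Thus, for a suitable $D=O(\Delta+\log n)$, a required move that multiplies its radius by $\lambda$ succeeds with probability at least $\lambda^D$.

Along a sequence of such moves, every radius stays above $r_{\min}/2$. So within the allotted rounds the sequence reaches a network with error at most $\epsilon$. By backward induction, this happens from a sound state with probability at least $\prod_i(r_{\min}/2r_i)^D$.

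Including the guess of the thresholds, a trial succeeds with probability
$$\exp\left(-O((\Delta+\log n)\,\Delta\log\Delta)\right).$$
Run a constant times the reciprocal of this many trials, each taking time $n^{O(\Delta)}$. Test all recorded networks on fresh examples and return the best. With probability at least $2/3$ it has error at most $2\epsilon$. Replacing $\epsilon$ by $\epsilon/2$ completes the proof. ■

## 6 CONCLUSIONS

The difficulty found by Blum and Rivest is due partly to their inputs and partly to the network. Random inputs bring the cost of training down to quasi-polynomial time. Under ETH that remaining cost is necessary, up to doubly logarithmic factors in the exponent. It persists even when the target function is completely known and only its weights are sought.

We do not know whether a constant number of extra hidden nodes makes training on random inputs polynomial. Nor have we settled whether some other representation allows the 3-Node Network to be learned in polynomial time under every distribution.

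## References

[1] Alekhnovich, M., Braverman, M., Feldman, V., Klivans, A., and Pitassi, T. (2008). The complexity of properly learning simple concept classes. *JCSS*, 74.

[2] Alman, J., Patel, S., and Servedio, R. (2026). Learning functions of halfspaces. arXiv:2603.08700.

[3] Baum, E. (1990). A polynomial time algorithm that learns two hidden unit nets. *Neural Computation*, 2.

[4] Blichfeldt, H. (1921). Notes on geometry of numbers. *Bull. AMS*, 27.

[5] Blum, A. and Kannan, R. (1997). Learning an intersection of a constant number of halfspaces over a uniform distribution. *JCSS*, 54.

[6] Blum, A. and Rivest, R. (1992). Training a 3-node neural network is NP-complete. *Neural Networks*, 5.

[7] Daniely, A. and Vardi, G. (2021). From local pseudorandom generators to hardness of learning. *COLT*.

[8] De, A., Diakonikolas, I., Feldman, V., and Servedio, R. (2014). Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. *JACM*, 61.

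[9] Diakonikolas, I. and Servedio, R. (2013). Improved approximation of linear threshold functions. *Computational Complexity*, 22.

[10] Esseen, C.-G. (1945). Fourier analysis of distribution functions. *Acta Mathematica*, 77.

[11] Feldman, V. (2009). Hardness of approximate two-level logic minimization and PAC learning with membership queries. *JCSS*, 75.

[12] Gopalan, P., Klivans, A., and Meka, R. (2012). Learning functions of halfspaces using prefix covers. *COLT*.

[13] Halász, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. *Periodica Math. Hungarica*, 8.

[14] Håstad, J. (1994). On the size of weights for threshold gates. *SIAM J. Discrete Math.*, 7.

[15] Impagliazzo, R., Moore, C., and Russell, A. (2014). An entropic proof of Chang's inequality. *SIAM J. Discrete Math.*, 28.

[16] Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *JCSS*, 63.

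[17] Khot, S. and Saket, R. (2011). On the hardness of learning intersections of two halfspaces. *JCSS*, 77.

[18] Klivans, A., O'Donnell, R., and Servedio, R. (2004). Learning intersections and thresholds of halfspaces. *JCSS*, 68.

[19] Lu, S. (2026). Learning intersections of two halfspaces. arXiv:2612.19653.

[20] Servedio, R. (2007). Every linear threshold function has a low-weight approximator. *Computational Complexity*, 16.

[21] Tao, T. and Vu, V. (2009). Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Annals of Mathematics*, 169.

[22] Vempala, S. (2010). Learning convex concepts from Gaussian distributions with PCA. *FOCS*.

## APPENDIX A

We prove Theorem 5. The link between anti-concentration and small weights comes from Servedio (2007) and Diakonikolas and Servedio (2013). The first two steps below are familiar from Tao and Vu (2009) and Halász (1977). We combine them to bound a lattice determinant.

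We use two classical facts about a lattice $\mathcal L$ of rank $r$.

- **Blichfeldt (1921).** If a convex body in the span of $\mathcal L$ contains $K$ lattice points whose affine span has dimension $r$, then its volume is at least $(K-r)\det\mathcal L/r!$.
- **Minkowski's second theorem.** The lattice contains linearly independent vectors $b_1,\dots,b_r$ with $\prod_j\|b_j\|\le r^{r/2}\det\mathcal L$.

For $a\in\mathbb R^n$, let $Q_a(\tau)=\max_\theta\Pr[|a\cdot x-\theta|\le\tau]$.

**Lemma 5** *Suppose $Q_a(1)\ge e^{-\Delta}$, where $\Delta\ge2$. Then there are $r\le2\Delta$ integer vectors $b_1,\dots,b_r$ and a real vector $b_0$ such that*
$$a\in b_0+\mathrm{span}_{\mathbb R}(b_1,\dots,b_r),\qquad\prod_{j=0}^r(1+\|b_j\|)\le e^{O(\Delta\log\Delta)}.$$

**Proof:** *Step 1: a subspace of small dimension.* Let $S$ be a maximal set of indices for which the $2^{|S|}$ sums $\sum_{j\in S}\pm a_j$ are pairwise more than 2 apart. Conditioning on the other coordinates gives $Q_a(1)\le2^{-|S|}$, so $|S|\le2\Delta$.

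By maximality, for every $i$ there are $c_{ij}\in\{-1,0,1\}$ with
$$\Big|a_i-\sum_{j\in S}c_{ij}a_j\Big|\le1 .$$
The column space $V$ of the matrix $(c_{ij})$ has dimension at most $2\Delta$.

*Step 2: many multiples of $a$ are near integer points.* The function $(\sin(\pi y/8)/(\pi y/8))^2$ is at least $1/2$ on $[-1,1]$. It is the Fourier transform of the triangular probability density on $[-\pi/4,\pi/4]$. Hence
$$e^{-\Delta}\le16\int_0^{1/4}\prod_i|\cos(\pi ta_i)|\,dt\le16\int_0^{1/4}e^{-\mathrm{dist}(ta,\mathbb Z^n)^2}dt .$$
Put $\rho=\sqrt{\Delta+3}$. The set of $t\in[0,1/4]$ with $\mathrm{dist}(ta,\mathbb Z^n)\le\rho$ therefore has measure at least $e^{-\Delta}/20$.

*Step 3: many of the integer points lie in $V$.* Divide $[0,1)$ into $\lceil16\Delta\rceil$ equal intervals. Classify the above $t$ by the intervals containing the fractional parts of $ta_j$, for $j\in S$. Take a class of largest measure and subtract one of its members from all of them.

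This gives a set $T\subseteq[-1/4,1/4]$ that contains 0 and has measure $\mu\ge e^{-O(\Delta\log\Delta)}$. For $t\in T$, let $m(t)$ be the integer vector nearest to $ta$. Then $\|ta-m(t)\|\le2\rho$, and $|ta_j-m_j(t)|\le1/(16\Delta)$ for $j\in S$. So for every $i$,
$$\Big|ta_i-\sum_{j\in S}c_{ij}m_j(t)\Big|\le\frac14+\frac18<\frac12 .$$
The sum is an integer, so it equals $m_i(t)$. Thus $m(t)\in V$.

*Step 4: the determinant.* Let $F$ be the span of the vectors $m(t)$, and let $r=\dim F\le2\Delta$. Some $t^*\in T$ has $|t^*|\ge\mu/4$. Set $b_0=a-m(t^*)/t^*$. Then $a\in b_0+F$ and $\|b_0\|\le8\rho/\mu$. If $r=0$ we are done.

Otherwise some $m(t)$ is nonzero, so $\|a\|\ge2$. Each integer point equals $m(t)$ for a set of $t$ of measure at most $4\rho/\|a\|$. So there are $K\ge\mu\|a\|/(4\rho)$ distinct points $m(t)$. They include 0 and span $F$, which gives $K-r\ge K/(r+1)$.

Choose orthonormal coordinates in $F$ with every axis but the first orthogonal to $a$. The points $m(t)$ lie in a box of volume $(\|a\|/2+4\rho)(4\rho)^{r-1}$. Blichfeldt's inequality gives
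$$\det(F\cap\mathbb Z^n)\le\frac{(r+1)!\,(4\rho)^r(1/2+2\rho)}{\mu}=e^{O(\Delta\log\Delta)} .$$
Minkowski's theorem now supplies $b_1,\dots,b_r$. Each has norm at least 1, so $1+\|b_j\|\le2\|b_j\|$. ■

**Proof of Theorem 5:** Let $\Delta=\ln(4/\epsilon)$. Write $h=\mathrm{sign}(a\cdot x-a_0)$, perturbed so that the sums $a\cdot x$ are distinct from one another and from $a_0$.

Suppose first that $2^{-n}\le\epsilon/2$. The function $Q_a(\tau)$ rises from $2^{-n}$ to 1, and $Q_a(2\tau)\le2Q_a(\tau)$. So we may rescale $a,a_0$ to have $\epsilon/4\le Q_a(1)\le\epsilon/2$, and apply Lemma 5.

If instead $2^{-n}>\epsilon/2$, then $n\le2\Delta$. Rescale so that $|a\cdot x-a_0|>1$ everywhere, and take $b_0=0$ and the coordinate vectors as $b_1,\dots,b_n$.

In both cases $a=b_0+\sum_{j\ge1}g_jb_j$ for some reals $g_j$, and the bounds of Lemma 5 hold. Let $G$ be the set of $x$ with $|a\cdot x-a_0|>1$ and $|b_j\cdot x|\le\lambda\|b_j\|$ for all $j$. By Hoeffding's inequality, some $\lambda=O(\sqrt\Delta)$ gives $G$ measure at least $1-\epsilon$.

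For each $x\in G$, and for both values $y\in\{\lfloor b_0\cdot x\rfloor,\lceil b_0\cdot x\rceil\}$, impose the inequality
$$h(x)\Big(z_0y+\sum_{j\ge1}z_j(b_j\cdot x)-z_*\Big)\ge1 .$$
This system has $r+2$ unknowns and integer coefficients. A large multiple of $(1,g_1,\dots,g_r,a_0)$ solves it. By Cramer's rule, it has a basic solution whose entries are at most
$$(r+2)!\prod_{j=0}^r(1+\lambda\|b_j\|)=e^{O(\Delta\log\Delta)}$$
in absolute value.

By convexity, the inequality also holds with $y=b_0\cdot x$. So $w=\sum_{j\ge0}z_jb_j$ and $\theta=z_*$ have margin 1 on $G$. Both have size $e^{O(\Delta\log\Delta)}$, and dividing by this bound proves the theorem. ■

## APPENDIX B

**Proof of Lemma 3:** All constants depend only on $\eta$. Fix $d$ as in the lemma, and define
$$\varphi(y)=\mathbb E_\nu\, e^{\mathrm iy\,d\cdot x},\qquad c(y)=\prod_j\cos(yd_j).$$

*Step 1: a frequency at which $\nu$ differs from uniform.* The smoothing inequality of Esseen (1945) states that, for an absolute constant $C$ and every $T>0$,
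$$\sup_t|\nu[d\cdot x\le t]-\Phi(t)|\le C\int_0^T\frac{|\varphi(y)-e^{-y^2/2}|}{y}\,dy+\frac CT .$$
If $\delta T\le1$, then on $[0,T]$ we have $c(y)\ge e^{-T^2}$ and $|c(y)-e^{-y^2/2}|\le\delta^2y^4$.

If also $|(\varphi/c)'|\le\kappa_0$ on $[0,T]$, then $|\varphi(y)-c(y)|\le\kappa_0y$. The right side is then at most $C(\kappa_0T+\delta^2T^4+1/T)$. Choose $T$ large, and then $\kappa_0<1$ and $\delta$ small, so that this is below $\eta$. Since $d$ is $\eta$-skewed, some $y\in[0,T]$ must have $|(\varphi/c)'(y)|>\kappa_0$. Fix this $y$.

*Step 2: half of the inputs predict the other half.* Let $I$ be a uniformly random set of coordinates, and put
$$S_I=\sum_{j\in I}d_jx_j,\qquad G_I=\exp\Big(2\mathrm iy\sum_{j\notin I}d_jx_j\Big).$$
For fixed $x$,
$$\mathbb E_I[S_IG_I]=\frac12\sum_jd_jx_j\prod_{l\ne j}e^{\mathrm iyd_lx_l}\cos(yd_l)=\frac12e^{\mathrm iy\,d\cdot x}\big(c(y)\,d\cdot x+\mathrm i\,c'(y)\big).$$
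The average of this over $\nu$ is $-\frac{\mathrm i}2c^2(\varphi/c)'$. Its absolute value is therefore at least $\kappa=\kappa_0e^{-2T^2}/2$.

Let $\tilde G_I$ consist of the first $L$ terms of the exponential series for $G_I$. Under the uniform distribution, a linear form with coefficient norm at most 1 has $2L$-th moment at most $(2L)^L$. So the uniform $L_2$ norm of $G_I-\tilde G_I$ is at most $(8T/\sqrt L)^L$. Choose $L=O(\Delta)$ to make this at most $\kappa e^{-\Delta}/2$.

Since $\nu$ is $\Delta$-dense, the Cauchy–Schwarz inequality gives
$$|\mathbb E_I\mathbb E_\nu[S_I\tilde G_I]|\ge\kappa/2.\tag{3}$$
Moreover, $\tilde G_I$ has $L_2$ norm at most 2 under both $\nu$ and the uniform distribution.

*Step 3: a matrix that detects $d$.* Let $\chi$ be the vector of multilinear monomials of degree below $L$ in the coordinates outside $I$. Let $x_I$ be $x$ with those coordinates set to zero. Define
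$$B=\mathbb E_\nu[x_I\chi^{\mathsf T}],\qquad\Gamma=\mathbb E_\nu[\chi\chi^{\mathsf T}]+\mathrm{Id},\qquad J_I=B\Gamma^{-1}B^{\mathsf T},\qquad J=\mathbb E_IJ_I .$$
These matrices do not depend on $d$.

The coefficient vector $g$ of $\tilde G_I$ satisfies $g^*\Gamma g\le8$, by Parseval's identity and the two norm bounds. By Cauchy–Schwarz,
$$|\mathbb E_\nu[S_I\tilde G_I]|^2=|d^{\mathsf T}Bg|^2\le8\,d^{\mathsf T}J_Id .$$
Together with (3), this gives $d^{\mathsf T}Jd\ge\kappa^2/32$.

*Step 4: its trace is small.* We use entropy, as in Impagliazzo, Moore and Russell (2014). For $j\in I$, let $m_j$ be the conditional mean of $x_j$ under $\nu$, given the coordinates outside $I$. Then
$$(J_I)_{jj}=\max_{g\ne0}\frac{(\mathbb E_\nu[m_j\,g\cdot\chi])^2}{g^{\mathsf T}\Gamma g}\le\mathbb E_\nu m_j^2 .$$
A random sign with mean $m$ has entropy at most $\ln2-m^2/2$. By subadditivity,
$$n\ln2-\Delta\le\mathrm{Entropy}(\nu)\le n\ln2-\frac12\sum_{j\in I}\mathbb E_\nu m_j^2 .$$
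Hence $\mathrm{tr}\,J\le2\Delta$.

*Step 5: the procedure.* Estimate $B$ and $\Gamma$ by sample averages, and average the resulting $J_I$ over polynomially many random sets $I$. The matrices have dimension $n^{O(\Delta)}$ and bounded entries. Both $\Gamma$ and its estimate dominate the identity, so inversion does not enlarge the error in operator norm.

Thus in time $n^{O(\Delta)}$ we obtain, with probability at least $0.9$, a positive semidefinite $\hat J$ with
$$d^{\mathsf T}\hat Jd\ge\kappa^2/64,\qquad\mathrm{tr}\,\hat J\le3\Delta .$$
Output a centered Gaussian vector $u$ with covariance $\hat J$. Then $u\cdot d\ge\kappa/8$ with probability at least $\Phi(-1)>0.15$. By Markov's inequality, $\|u\|^2>60\Delta$ with probability at most $0.05$.

The lemma follows on taking $\delta\le\min(\kappa/16,1/100)$ and small enough for Step 1. The slack in these constants allows $u$ to be generated with polynomially many bits. ■
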